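# The Limits of Uncle Rewards: Optimal Selfish Mining in Ethereum under Adversarial Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof-of-work Ethereum pays for a stale block whose parent lies on the main chain. Niu and Feng evaluated one selfish mining strategy under these uncle rewards and proposed a reward function against it. We determine how far both the strategy and the reward function can be improved when the selfish pool resolves every tie. We assume zero network delay, and that uncle references are not capped and do not expire.

First, for a pool with hash power $\alpha<1/2$ and $\beta=1-\alpha$, the largest rate at which any strategy can make honest blocks neither regular blocks nor uncles is exactly
$$\delta=\frac{\alpha^2(2+\beta^3)}{1+\alpha\beta^3}.$$
Second, all nonnegative uncle and nephew rewards that total at most one block reward per uncle concede a revenue share of $\alpha/(1-\delta)$, and one such choice concedes no more. Third, for $\alpha\le\sqrt2-1$ we find the optimal absolute revenue in closed form, provided that difficulty counts uncles, the uncle reward is largest at distance one, and there is no nephew reward. In that setting, with Ethereum's uncle reward and $\alpha\ge0.14$, no strategy with a single private branch is optimal.

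## I. Introduction

### A. Motivation

A selfish pool withholds blocks in order to push honest blocks off the main chain [2]. For Bitcoin, the worst case is known exactly. A pool that wins every tie can cancel one honest block with each of its own. This gives it a revenue share of $\alpha/\beta$, and no strategy does better [3], [4].

Ethereum softens the attack, because the first block of a defeated branch is still paid as an uncle. Niu and Feng [1] computed the revenue of one strategy for arbitrary uncle and nephew reward functions. They recommended a flat uncle reward and left the design of other strategies open. Later work evaluates further individual strategies [5], [6] or searches restricted strategy spaces numerically [7], [8]. To our knowledge, no counterpart of the bound $\alpha/\beta$ has been found, so it has not been known how much protection the best reward function can give.

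### B. Objective and Contributions

Our objective is to find this counterpart. We let the pool mine on any block, keep any number of branches, and decide at every step which longest chain the honest miners extend. There is no delay, and references are unrestricted in number and age. In this model our contributions are the following.

- **The exact loss rate.** For every $\alpha<1/2$, honest blocks that are neither regular nor uncles make up at most a fraction $\delta$ of all blocks in expectation. An explicit strategy attains this bound (Theorem 1).
- **The best reward function.** Among nonnegative rewards totalling at most one block reward per uncle, the smallest worst-case share of the pool is exactly $\alpha/(1-\delta)$ (Theorem 2).
- **The optimal absolute revenue.** Suppose that $\alpha\le\sqrt2-1$, difficulty counts uncles, and the uncle reward is largest at distance one. We find the optimum exactly without a nephew reward, and to within $1/192$ with Ethereum's nephew reward (Theorem 3).
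- **One branch is not enough.** Our strategy sometimes mines on an honest block that it has just defeated, against its own winning block. For a range of parameters with no nephew reward, it strictly beats every strategy built from the usual actions adopt, override, match and wait (Theorem 4).

The upper bounds hold for every tie-breaking rule, and in particular for every value of the parameter $\gamma$ in [1]. The matching attacks use the pool's control of ties.

Sections II and III give the background, model and strategies. Section IV contains the analysis, and Section V compares the results with earlier ones. Section VI examines the assumptions, Section VII reviews related work, and Section VIII concludes.

## II. A Primer on Uncle Blocks

Blocks form a tree rooted at the genesis block. The *chain* of a block consists of the block and its ancestors. Given a main chain, a block is *regular* if it lies on that chain and *stale* otherwise. A stale block is an *uncle* if its parent is regular. We call every other stale block *lost*.

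A block may reference any uncle of its own chain that has smaller height and is not referenced by an ancestor. The referencing block is the *nephew*, and the difference in height is the *distance*. Lost blocks cannot be referenced, so they earn nothing and are invisible to the difficulty adjustment.

## III. Selfish Mining with Control of Ties

### A. Mining Model

One block is found in each step. Independently of the past, it belongs to the pool with probability $\alpha\in(0,1/2)$ and is honest with probability $\beta=1-\alpha$. Honest blocks become public at once.

Before each step, the pool may publish withheld blocks. It then chooses:

- any block $q$ on which to mine, together with its references;
- a public block $p$ of maximum height, on which the honest miners mine.

These choices may be random and may depend on the whole history. Any fixed tie-breaking rule is a special case, since the pool can draw $p$ according to that rule.

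An honest block references all eligible public uncles. As in the reward formulas of [1], the number and distance of references are not limited.

### B. Mining Rewards

A regular block earns $1$. A reference at distance $l$ in a regular block pays $K_u(l)$ to the miner of the uncle and $K_n(l)$ to the miner of the nephew. We call the rewards *admissible* if $K_u,K_n\ge0$ and $K_u(l)+K_n(l)\le1$ for all $l$. Ethereum's values are admissible: $K_n=1/32$, and $K_u(l)=(8-l)/8$ for $l\le6$ and $0$ beyond.

After $t$ steps, we take the main chain to be the chain of the latest honest block, or the genesis block if there is none. The genesis block is never counted. We use the following quantities:

- $X_t$, the number of stale pool blocks, including withheld ones;
- $Y_t$, the number of lost honest blocks;
- $N_t$, the number of regular blocks and referenced uncles;
- $P_t$ and $T_t$, the pool's reward and the total reward.

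Honest blocks have strictly increasing heights, so every honest uncle is referenced. The *relative* and *absolute* revenues are
$$R_s=\limsup_{t\to\infty}\frac{\mathbb E P_t}{\mathbb E T_t},\qquad U_s=\limsup_{t\to\infty}\frac{\mathbb E P_t}{\mathbb E N_t}.$$
The latter corresponds to scenario 2 of [1], in which difficulty fixes the combined rate of regular blocks and uncles.

### C. Mining Strategy

The pool works in cycles. Each cycle begins at a *root*, which is the unique highest block. Let $i$ and $j$ be the lengths of the pool's branch and the honest branch above the root.

**Algorithm 1.**

1. Everyone mines on the root. If the next block is honest, the cycle ends. Otherwise the pool withholds its block $A_1$, and a *race* begins at $(i,j)=(1,0)$.
2. During the race, the pool extends its own branch and withholds new blocks. Whenever $i>j$, it directs the honest miners to the honest branch. Whenever $i=j$, it publishes its branch and directs them there. An honest block found while $i=j$ ends the race.
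3. If the race ends with $i\ge2$, the cycle ends. If it ends with $i=1$, the root has children $A_1$ and $H_1$, and the honest block $H_2$ extends $A_1$. The pool then mines for one step **on $H_1$**, referencing $A_1$.
   - If the next block is honest, the cycle ends.
   - If the pool finds a block $A_2$, the race resumes at $(2,2)$. The pool's branch is now $(H_1,A_2)$, and the honest branch is $(A_1,H_2)$.

The pool makes no other references. We call this the *decoy strategy*. The *basic strategy* omits Step 3 and ends the cycle when the race ends.

A successful decoy turns $A_1$ into an uncle. In exchange, the honest block $H_2$ is lost.

## IV. Analysis of Selfish Mining

### A. The Loss Rate

Put
$$\xi=\frac{\alpha^2\beta^2(\beta-\alpha)}{1+\alpha\beta^3},\qquad\text{so that}\qquad\delta=2\alpha^2+\beta\xi .$$

**Lemma 1.** *The pair $(\mathbb EX_t/t,\ \mathbb EY_t/t)$ tends to $(0,2\alpha^2)$ under the basic strategy and to $(\xi,\delta)$ under the decoy strategy.*

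*Proof.* If the pool finds $n\ge1$ blocks in a cycle, the defeated branch has $n$ blocks. Its first block is an uncle, and the other $n-1$ are honest and lost. The loss rate is therefore $\alpha$ minus the rate of cycles with a race. By the renewal-reward theorem, such cycles occur at rate $\alpha/\bar n$, where $\bar n=\mathbb E[n\mid n\ge1]$.

While the walk $i-j$ descends by one, the pool finds $\alpha/(\beta-\alpha)$ blocks on average. A basic race makes two descents, so $\bar n=1/(\beta-\alpha)$. The loss rate is $\alpha-\alpha(\beta-\alpha)=2\alpha^2$.

Given a race, Step 3 succeeds with probability $\alpha\beta^2$. It then adds one pool block and one descent. Hence $\bar n=(1+\alpha\beta^3)/(\beta-\alpha)$, and the loss rate is $\alpha-\alpha/\bar n=\delta$. The only stale pool blocks are the successful decoys, which occur at rate $\alpha\beta^2\cdot\alpha/\bar n=\xi$. ∎

**Theorem 1.** *For every strategy and every $t$:*

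*(a) if $\alpha<1/2$, then $\mathbb EY_t\le\delta t$;*

*(b) if $\alpha\le\sqrt2-1$, then $\mathbb EY_t\le2\alpha^2t+\beta\,\mathbb EX_t$.*

By Lemma 1, both bounds are asymptotically tight. We prove them together, using two settings of the parameters:

- **Setting A**, for part (a): $\kappa=0$ and $\lambda=\alpha/(1+\alpha\beta^3)$.
- **Setting B**, for part (b): $\kappa=\beta$ and $\lambda=\alpha$, with $\alpha\le\sqrt2-1$.

In both settings, define
$$a=1+\kappa,\qquad G=\alpha a-\lambda(\beta-\alpha),\qquad\mu=G/\alpha,\qquad\omega(e)=\max\{\beta\lambda-\alpha e,0\}.$$
Substitution gives $\omega(1)=0$ and
$$\mu=\kappa+2\lambda+\beta^2\omega(\kappa).\tag{1}$$
Moreover, $G-\alpha\kappa$ equals $\delta$ in Setting A and $2\alpha^2$ in Setting B.

### B. Scores of Blocks

Two branch lengths do not describe the state of a general strategy. We therefore give a score to every block in the tree.

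Let $v$ be the latest honest block, initially the genesis block. The *level* $h(b)$ of a block $b$ is its height minus that of $v$. Let $Y(b)$ count the honest blocks whose parent is not on the chain of $b$, and let $Z(b)$ count the pool blocks on that chain. Put
$$u(b)=Y(b)+\kappa Z(b)+h(b).$$
The *score* of $b$ is
$$w(b)=\begin{cases}u(b)-1,&\text{if }h(b)\ge1\text{ and }v\text{ is the only block of level }0,\\ u(b),&\text{otherwise.}\end{cases}$$
The correction anticipates that the first block of a new honest branch will be an uncle. We write $u'$ and $w'$ for the values after a step.

**Lemma 2.**

*(a) Suppose that the pool finds a child $q'$ of $q$. Then $w'(q')\le w(q)+a$. If $q=v$ is the only block of level $0$, then $w'(q')=w(q)+\kappa$. Old scores are unchanged, except that blocks of positive level may gain $1$ when $h(q)=-1$.*

*(b) Suppose that the honest miners find a child $v'$ of $p$. Then every old level falls by at least $1$, and no old score rises. Moreover, $w'(v')\le w(p)$ and $w'(p)\le w(p)-1$.*

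*Proof.* (a) We have $u'(q')=u(q)+a$, and old values of $u$ do not change. If the correction applies to $q$, or if $q=v$ is alone at level $0$, then it applies to $q'$. An old correction disappears only when a new block appears at level $0$.

(b) Let $k=h(p)\ge0$. Old levels fall by $k+1$. For every old block $b$,
$$u'(b)=u(b)-k-\mathbf 1\{p\text{ is on the chain of }b\},$$
and $u'(v')=u(p)-k$. If the correction applied to $b$, then either $k\ge1$ or $p=v$ is on the chain of $b$. Thus $u'(b)\le w(b)$ in all cases. The correction applies to $p$ only if $k\ge1$, so $u'(v')\le w(p)$. Finally, $u'(p)=u'(v')-1$ and $w'\le u'$. ∎

### C. The Potential

We first assign a value to a branch that has stake $s$ and is $d$ blocks behind. Put $F(s,0)=s+\lambda$ for $s\ge1$. For real $s\ge-\kappa$ and integers $d\ge1$, let $F$ be the least nonnegative solution of
$$F(s,d)=\max\{0,\ \alpha F(s+a,d-1)+\beta F(s,d+1)-G\}.\tag{2}$$
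We need only the following properties, which are proved in Appendix A.

**Lemma 3.** *In both settings, $F$ is finite and:*

*(i) $F(s,d+1)\le F(s,d)$;*

*(ii) $F(-e,1)=\omega(e)$ for $e\in\{0,\kappa\}$;*

*(iii) $F(e,1)\le e+\omega(e)$ for $e\in\{0,\kappa,1\}$.*

A *configuration* consists of a number $B$, called the baseline, and a partition of the blocks into parts of the following kinds.

- **Spent blocks** have $h\le-1$ and $w\le B-1$.
- Each **trailing group** has a label $(s,d)$ with $s\ge-\kappa$ and $d\ge1$. Its blocks have $h\le-d$ and $w\le B+s$.
- The **front** contains $v$, and is either idle or active.
  - An *idle* front is $\{v\}$, with $w(v)\le B$.
  - An *active* front has a label $(M,L,e)$, where $L\ge0$ is an integer, $e\in\{0,\kappa,1\}$ and $M-e\ge B$. Its blocks have $h\le L$ and $w\le M$, and at most one of them has $w>M-e$.

Every block of nonnegative level lies in the front. We attach three numbers to the front:

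| Front | $V$ | $V^+$ | $V^-$ |
|---|---|---|---|
| idle | $B$ | $B+\mu$ | $B$ |
| $(M,L,e)$ | $M+\lambda(L+1)+\beta^{L+1}\omega(e)$ | $M+a+\lambda(L+2)$ | $M+\lambda L+\beta^L\omega(e)$ |

From the definition of $G$ and the bound $\omega(e)\le\lambda$, both rows satisfy
$$\alpha V^++\beta V^-=V+G,\qquad V^-\le V.\tag{3}$$
The *potential* of the configuration is
$$\Phi=V+\sum_{\text{trailing groups}}F(s,d).$$

**Lemma 4.** *After each step, the configuration can be updated so that the following hold.*

*(a) After an honest block, $\Delta\Phi\le(V^--V)+\sum\big(F(s,d+1)-F(s,d)\big)$, where the sum is over the old trailing groups.*

*(b) After a pool block, either $\Delta\Phi\le V^+-V$, or $\Delta\Phi\le F(s+a,d-1)-F(s,d)$ for some old trailing group $(s,d)$.*

The case analysis is in Appendix B.

*Proof of Theorem 1.* Start with $B=0$ and an idle front, so that $\Phi_0=0$. Condition on the history and on the pool's choices for the next step.

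Every term in Lemma 4(a) is nonpositive, by (3) and Lemma 3(i). Keep only the term for the front or group that appears in Lemma 4(b). Then (3) or (2), respectively, shows that the expected increase of $\Phi$ is at most $G$. Hence $\mathbb E\Phi_t\le Gt$.

On the other hand, $\Phi_t\ge V\ge w(v)=Y_t+\kappa Z(v)$, and $\mathbb EZ(v)=\alpha t-\mathbb EX_t$. Therefore
$$\mathbb EY_t-\kappa\,\mathbb EX_t\le(G-\alpha\kappa)t.$$
This is (a) in Setting A and (b) in Setting B. ∎

### D. Revenue Analysis

#### 1) Relative revenue

**Theorem 2.** *For every $\alpha<1/2$,*
$$\min_{\text{admissible }K_u,K_n}\ \sup_{\text{strategies}}R_s=\frac{\alpha}{1-\delta}=\frac{\alpha(1+\alpha\beta^3)}{1-2\alpha^2+\alpha\beta^4}.$$
*The decoy strategy earns at least this share under all admissible rewards. The minimum is attained by $K_u\equiv1$ and $K_n\equiv0$.*

*Proof.* With $K_u\equiv1$ and $K_n\equiv0$, the pool's expected reward is at most $\alpha t$. By Theorem 1(a), the expected honest reward is at least $(\beta-\delta)t$. Thus $R_s\le\alpha/(1-\delta)$.

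Now fix admissible rewards and use the decoy strategy. Measure each side's shortfall against a payment of $1$ for each of its blocks that is not lost. Put $c=1-K_u(1)-K_n(1)\ge0$. Given a race, there are three outcomes.

- With probability $\alpha\beta^2$, the decoy succeeds. The pool owns both the uncle and the nephew, at distance $1$, and falls short by $c$.
- With probability $\beta^3$, the decoy is tried and fails. The honest miners own both, at distance $1$, and fall short by $c$.
- Otherwise the honest miners own both, and their shortfall is nonnegative.

The pool therefore bears at most a fraction $\alpha$ of the total shortfall. If the total shortfall per step is $D\ge0$, then
$$R_s\ge\frac{\alpha-\alpha D}{1-\delta-D}\ge\frac{\alpha}{1-\delta}.\qquad∎$$

#### 2) Absolute revenue

Write $K=K_u(1)$ and define
$$U_0=\frac{\alpha}{1-2\alpha^2},\qquad U_1=\frac{\alpha-(1-K)\xi}{1-\delta},\qquad U^*=\max\{U_0,U_1\}.$$
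Since $\delta=2\alpha^2+\beta\xi$, we have $U_1>U_0$ exactly when $1-K<\beta U_0$.

**Theorem 3.** *Let $\alpha\le\sqrt2-1$. Suppose that $0\le K_u(l)\le K\le1$ and $0\le K_n(l)\le\nu\le1/6$ for all $l$. Then*
$$U^*\le\sup_{\text{strategies}}U_s\le U^*+\nu/6.$$
*In particular, the optimum equals $U^*$ when there is no nephew reward.*

*Proof.* By Lemma 1, the basic strategy earns $U_0$ and the decoy strategy earns at least $U_1$.

For the upper bound, put $\rho=U^*+\nu/6$ and $c=1-\max\{K,\rho\}$. Since $U^*\le\alpha/\beta<5/6$, we have $\rho<1$ and $c\ge0$. Apart from nephew rewards, the contributions to $P_t-\rho N_t$ are:

- $1-\rho$ for a regular pool block;
- at most $\max\{K-\rho,0\}=1-\rho-c$ for a stale pool block;
- $-\rho$ for an honest block that is not lost, and $0$ for a lost one.

There are at least as many regular blocks as honest blocks. The number of uncles is thus at most the number of pool blocks minus $Y_t$. With $x=\mathbb EX_t/t$ and $y=\mathbb EY_t/t$, we obtain
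$$\tfrac1t\,\mathbb E[P_t-\rho N_t]\le f(x,y):=\alpha-\rho(1-y)-cx+\nu(\alpha-y).\tag{4}$$
By Theorem 1, $x\ge0$ and $0\le y\le\min\{\delta,2\alpha^2+\beta x\}$. As $f$ is affine and nonincreasing in $x$, it suffices to prove $f\le0$ at the three vertices of this region.

*Vertex $(0,2\alpha^2)$.* Since $10\alpha^2-6\alpha+1>0$, we have $\alpha-2\alpha^2\le(1-2\alpha^2)/6$. Together with $U^*\ge U_0$, this gives $f\le0$.

*Vertex $(0,0)$.* If $\rho\ge\nu$, then $f(0,0)\le f(0,2\alpha^2)$. Otherwise $\alpha\le\rho<1/6$, and $f(0,0)\le\nu(\alpha-1/6)\le0$.

*Vertex $(\xi,\delta)$.* The inequality used at the first vertex, together with $\beta\ge(1+\beta)/6$, gives $\alpha-\delta\le(1-\delta-\xi)/6$. If $c=1-K$, then $f\le0$ follows from $U^*\ge U_1$. If $c=1-\rho$, then
$$f\le\alpha-\xi-U_0(1-\delta-\xi)=\xi\big((1+\beta)U_0-1\big).$$
The right side is nonpositive because $\alpha^2+2\alpha\le1$. ∎

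**Remark 1.** The basic strategy earns $U_0$ whatever the uncle and nephew rewards are. Since $\beta U_0<1/2$, every $K\le1/2$ gives $U^*=U_0$. So for $\alpha\le\sqrt2-1$, the flat uncle reward $4/8$ proposed in [1] minimizes the worst-case absolute revenue once the nephew reward is removed. Lowering it further gains nothing.

## V. Evaluation

### A. Comparison with Bitcoin

Table I evaluates the formulas. Its last column is explained in Section VI.

**Table I. Worst-case revenues and loss rates**

| $\alpha$ | Bitcoin, $\alpha/\beta$ | $\alpha/(1-\delta)$ | $U^*$, $K=7/8$ | $U^*$, $K\le1/2$ | $\delta$ | $\delta_1$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.1111 | 0.1026 | 0.1020 | 0.1020 | 0.0254 | 0.0235 |
| 0.2 | 0.2500 | 0.2201 | 0.2181 | 0.2174 | 0.0911 | 0.0806 |
| 0.3 | 0.4286 | 0.3709 | 0.3684 | 0.3659 | 0.1912 | 0.1675 |
| 0.4 | 0.6667 | 0.5938 | 0.5918 | 0.5882 | 0.3264 | 0.2965 |

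In Bitcoin, the pool's share exceeds $\alpha$ by $\alpha^2+O(\alpha^3)$. The best admissible rewards reduce this excess to $3\alpha^3+O(\alpha^4)$. The protection fades for large pools, since both shares tend to $1$ as $\alpha\to1/2$.

### B. Comparison with Single-Branch Strategies

At $\gamma=1$, the strategy of [1] makes every stale block an uncle. Its absolute revenue is then exactly $\alpha$, apart from nephew rewards. Table I shows that a pool in control of ties can earn much more: $0.5918$ instead of $0.4$ in the last row.

We next consider all *single-branch* strategies. Such a strategy keeps $i$ pool blocks and $j$ honest blocks on two branches above a common root, and always mines on its own branch. It may:

- *adopt*, moving the root to the honest tip and the state to $(0,0)$;
- *override* when $i>j$, moving the root to its $(j+1)$th block and the state to $(i-j-1,0)$;
- *match* when $i\ge j\ge1$, directing the honest miners to its $j$th block for one step (if they find the next block, the root moves to that $j$th block and the state becomes $(i-j,1)$);
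- *wait*, leaving the honest miners on the honest branch.

References are arbitrary, and blocks may also be revealed to serve as uncles. These are the actions of [4], on which the Ethereum searches in [7] and [8] are built, here with full control of ties.

**Theorem 4.** *Under the assumptions of Theorem 3, let $K_n\equiv0$ and $1-\beta U_0<K<1$. Then the supremum of $U_s$ over single-branch strategies is strictly smaller than $U^*$. For $K=7/8$, this holds whenever $0.14\le\alpha\le\sqrt2-1$.*

The proof is in Appendix C. The gap is small, at most $U_1-U_0$, but allowing longer branches in a single-branch search cannot remove it.

## VI. Discussion

**Limits on references.** Deployed Ethereum allowed two references per block, at distance at most six. Our attacks create at most one uncle per cycle, and the pool references only at distance one. These limits therefore cannot reduce the pool's revenue, and the lower bounds in Theorems 2 and 3 remain valid. Theorem 1 concerns only the block tree and also remains valid. The revenue upper bounds do need every honest uncle to be referenced, and we do not claim them under these limits.

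**Control of ties.** Step 2 may send the honest miners back to their own branch. If they always prefer the pool's block in a tie, as with $\gamma=1$ in [1], this move is unavailable. The pool can instead end each race at the first tie, publish its branch, and use its own tip as the next root.

If that tie is $(1,1)$, the pool first mines on $H_1$ until it finds a block or the honest miners find two. On success, it resumes the race on the exchanged branches, at $(2,1)$ or $(2,2)$. A race with $n$ pool blocks again loses $n-1$ honest blocks, and now
$$\bar n=\frac{\beta}{\beta-\alpha}+\alpha\beta\cdot\frac{\beta}{\beta-\alpha}+\alpha\beta^2=\frac{\beta+2\alpha\beta^3}{\beta-\alpha}.$$
As in Lemma 1, the loss rate is
$$\delta_1=\alpha-\frac{\alpha}{\bar n}=\frac{\alpha^2(1+2\beta^3)}{\beta+2\alpha\beta^3}.$$
The optimal loss rate at $\gamma=1$ thus lies in $[\delta_1,\delta]$. In particular, it is also $3\alpha^2+O(\alpha^3)$.

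## VII. Related Work

For Bitcoin, Eyal and Sirer [2] analyzed selfish mining, and the tight bound $\alpha/\beta$ appears in [3] and [4]. Publishing only at a tie appears in [4]. Continuing to race from a tie or from behind is the stubborn mining of Nayak et al. [9]. Recent work gives certified numerical revenue bounds [10] and near-tight threshold bounds [11]. Potential arguments are standard for average-reward problems and were applied to mining games in [12]. Adversarial tie-breaking is a common assumption in consistency analyses; see, for example, [13].

For Ethereum, the closest work after [1] is that of Grunspan and Pérez-Marco [5]. They observed that keeping a fork secret produces fewer uncles, and they derived closed forms for three strategies. Our basic strategy combines their observation with stubborn mining. Yang et al. [6] evaluate eight strategies. Bar-Zur et al. [7] solve a truncated decision process, and Hou et al. [8] use reinforcement learning. Keller [14] proposes a more general numerical attack space on block graphs of bounded size. Making one's own blocks into uncles on purpose goes back to Lerner [15], whose aim was to collect uncle rewards. Our decoy does so to deny any reward to the honest block above it.

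Protocols that record all honest work behave differently. FruitChains [16] is approximately fair, and counting every orphan in the difficulty adjustment makes honest mining optimal [17]. Theorem 1 measures exactly how much honest work can escape a rule that records only children of the main chain.

## VIII. Conclusion and Future Work

With zero delay, adversarial tie-breaking and unrestricted references, we have found the largest possible loss of honest blocks and the best revenue share that admissible uncle rewards can guarantee. For $\alpha\le\sqrt2-1$, we have also found the optimal absolute revenue under the conditions of Theorem 3, exactly when there is no nephew reward.

We have not determined the exact optimum for a fixed $\gamma$, for a finite reference window, or with a positive nephew reward. Another open direction is the loss rate when two or more generations of stale blocks may be referenced.

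## Appendix

### A. The Value of a Trailing Branch

We prove Lemma 3. The function $F$ is the increasing limit of the iterates $F_n$ of (2). The iteration starts from $F_0(s,d)=0$ for $d\ge1$ and keeps the boundary values at $d=0$ fixed.

Put $r=\alpha/\beta$. Since $\alpha r^{d-1}+\beta r^{d+1}=r^d$, induction gives
$$0\le F_n(s',d)-F_n(s,d)\le(s'-s)r^d\qquad\text{for }s'\ge s.\tag{5}$$

Consider a function $S\ge0$ with $S(s,0)=s+\lambda$, defined on a set of stakes that is closed under adding $a$. Its *drift* at $d\ge1$ is
$$\alpha S(s+a,d-1)+\beta S(s,d+1)-S(s,d).$$
If the drift is at most $G$ everywhere, then $F\le S$ on that set, by induction on $n$. We construct such a function in each setting and deduce
$$F(1,1)\le1,\qquad F(a,1)\le\mu.\tag{6}$$

*Setting A.* Let $\varphi=(1+\sqrt5)/2$. For integers $s\ge1$ and $d\ge0$, put
$$g(s,d)=s-d+0.54+0.6\,\big(\varphi^{d-s}-\varphi^{-2d-s}\big).$$
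Then $g(s,0)=s+0.54$ and $g(1,1)=0.998\ldots<1$. Since $\varphi+\varphi^{-2}=2$,
$$g(s+1,d-1)+g(s,d+1)=2g(s,d)+1.$$

We claim that $g\ge0$. This is clear for $d\le s$. If $k=d-s\ge1$, then $\varphi^{-2d-s}\le\varphi^{-5}<0.1$, so $g\ge0.48+0.6\varphi^k-k$. The last expression is positive for $k=1,2,3$ and increasing for $k\ge3$.

As $g\ge0$ and $2\alpha\beta\le1/2$, we have, for $d\ge1$,
$$\alpha(2\alpha)^{d-1}g(s+1,d-1)+\beta(2\alpha)^{d+1}g(s,d+1)\le(2\alpha)^dg(s,d)+\alpha(2\alpha)^{d-1}.\tag{7}$$
For $d\ge1$, define
$$S(s,d)=(2\alpha)^dg(s,d)+\eta\,\mathbf 1\{d=1\},\qquad\eta=\mu-2\alpha=\frac{\alpha\beta^3(\beta-\alpha)}{1+\alpha\beta^3}>0.$$
By (7), the drift at $d\ge2$ is at most $\alpha(2\alpha+\eta)=G$. At $d=1$, it is at most $\alpha+\alpha(\lambda-0.54)-\eta$. This is at most $G$ exactly when $\beta\lambda-\eta\le0.54\alpha$, that is, when
$$\beta-\beta^3(\beta-\alpha)\le0.54\,(1+\alpha\beta^3).$$

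It suffices to show that $\beta-m(\beta)\le0.54$, where $m(\beta)=\beta^3(\beta-\alpha/2)=\beta^3(3\beta-1)/2$. The function $m$ is convex on $[1/2,1]$, with $m(2/3)=4/27$ and $m'(2/3)=10/9$. Its tangent at $2/3$ gives
$$\beta-m(\beta)\le\frac{16}{27}-\frac\beta9\le\frac{29}{54}<0.54.$$
Thus $F(1,1)\le S(1,1)\le2\alpha+\eta=\mu\le1$. Since $a=1$, this proves (6).

*Setting B.* For use in Appendix C, we allow any $\kappa\in(\alpha,\beta]$, with $\lambda=\alpha$, $a=1+\kappa$ and $G=\alpha(\kappa+2\alpha)$. For integers $k\ge0$, put
$$S(\kappa+ka,d)=ka\,r^d+\theta_d,\tag{8}$$
where $\theta_0=\kappa+\alpha$, $\theta_1=\kappa$, $\theta_2=\kappa-\alpha$, and $\theta_d=0$ for $d\ge3$. The drift equals $\alpha ar^{d-1}+\alpha\theta_{d-1}+\beta\theta_{d+1}-\theta_d$.

- At $d=1$, it equals $G$.
- At $d=2$, it is at most $G$ if $\alpha(ar-2\alpha)\le\kappa-\alpha$. For $\kappa=\beta$, this reads $\alpha^3\le\beta(\beta-\alpha)$. That holds strictly for $\alpha\le0.42$, since $0.42^3<0.58\cdot0.16$.
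- At $d\ge3$, it is at most $G$ if $ar^2\le3\alpha$. This holds because $a\alpha\le1-\beta^2<3\beta^2$.

The drift is therefore at most $G$ for $\kappa=\beta$, and also for all $\kappa<\beta$ close enough to $\beta$.

Taking $\kappa=\beta$ gives $F(\beta,1)\le\beta$. By (5), $F(1,1)\le\beta+\alpha r\le1$ and $F(a,1)\le\beta+r\le\beta+2\alpha=\mu$. This proves (6).

*Completing the proof.* In both settings, $F$ is finite by (5) and the bound $F\le S$.

By (5) and (6), $F_n(s,1)\le s\le F_n(s,0)$ for $s\ge1$. Induction on $n$ then shows that every $F_n$ is nonincreasing in $d$, which proves (i).

For $-\kappa\le s\le0$ and $d\ge2$, we have $\alpha F_n(s+a,d-1)\le\alpha F(a,1)\le G$. Induction gives $F_n(s,d)=0$. Hence
$$F(s,1)=\max\{0,\ \alpha(s+a+\lambda)-G\}=\omega(-s),$$
which proves (ii).

Part (iii) follows from (ii) for $e=0$, from (6) for $e=1$, and from $F(\beta,1)\le\beta$ for $e=\kappa=\beta$. ∎

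### B. Updating the Configuration

We prove Lemma 4, using Lemma 2 throughout. The baseline never decreases, so a change of baseline preserves the score bounds for spent blocks and trailing groups.

**An honest block $v'$ is found on $p$.** Here $p$ lies in the front. Relabel every trailing group $(s,d)$ as $(s,d+1)$. It remains to replace the front by parts of total value at most $V^-$.

*Case 1: The front is idle.* Then $p=v$. This block becomes spent, and $\{v'\}$ is an idle front of value $B$.

*Case 2: The front has label $(M,L,e)$ with $L\ge1$.* Add $v'$ to the front and use the label $(M,L-1,e)$, which has value $V^-$. If $w'(v')>M-e$, then $p$ was the one block with score above $M-e$, and now $w'(p)\le M-1\le M-e$. So the label is valid.

*Case 3: The front has label $(M,0,e)$ and $w(p)>M-e$.* Set the baseline to $M$ and make $\{v'\}$ an idle front. All old front blocks now have negative level and score at most $M-e$. They become spent if $e=1$, and form a group $(-e,1)$ otherwise. By Lemma 3(ii) and $\omega(1)=0$, the total value is $M+\omega(e)=V^-$.

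*Case 4: The front has label $(M,0,e)$ and $w(p)\le M-e$.* Set the baseline to $M-e$ and make $\{v'\}$ an idle front. The old front becomes a group $(e,1)$. By Lemma 3(iii), the total value is $M-e+F(e,1)\le V^-$.

**A pool block $q'$ is found on $q$.** The baseline is unchanged. Old scores can rise only at positive levels, and hence only inside an active front.

*Case 5: $q$ lies in a group $(s,d)$ with $d\ge2$.* No old score changes. Add $q'$ to the group and relabel it $(s+a,d-1)$. Then $\Delta\Phi=F(s+a,d-1)-F(s,d)$.

*Case 6: The front is idle, and $q$ is $v$ or is spent.* In both situations, $w'(q')\le B+\kappa$ and $h(q')\le1$. The new front $\{v,q'\}$ receives the label $(B+\kappa,1,\kappa)$. By (1), its value is $B+\mu=V^+$.

*Case 7: The front is idle, and $q$ lies in a group $(s,1)$.* Merge this group, $v$ and $q'$ into a front labelled $(B+s+a,0,1)$. The label is valid because $s+a-1\ge\max\{0,s\}$. Its value is $B+s+a+\lambda$, so $\Delta\Phi=F(s+a,0)-F(s,1)$.

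*Case 8: The front has label $(M,L,e)$, and $q$ is in the front or is spent.* Then $w(q)\le M$. Add $q'$ to the front.

- If $h(q)\ne-1$, old scores in the front remain at most $M$. The label $(M+a,L+1,1)$ is valid and has value $V^+$.
- If $h(q)=-1$, then $h(q')=0$ and every score in the front is at most $M+a$. The label $(M+a,L,0)$ is valid. Its value is at most $V^+$, because $\omega(0)\le\lambda$.

*Case 9: The front has label $(M,L,e)$, and $q$ lies in a group $(s,1)$.* Put $M'=\max\{M,B+s\}$. Merge this group and $q'$ into the front, and use the label $(M'+a,L,0)$. Its value is at most $M'+a+\lambda(L+2)$.

If $M'=M$, then $\Delta\Phi\le V^+-V$, since $F\ge0$. Otherwise, $V\ge B+\lambda(L+1)$ gives
$$\Delta\Phi\le s+a+\lambda-F(s,1)=F(s+a,0)-F(s,1).\qquad∎$$

### C. Single-Branch Strategies

We prove Theorem 4. Fix $\kappa\in(\alpha,\beta)$ for which the function $S$ in (8) has drift at most $G=\alpha(\kappa+2\alpha)$. Put $a=1+\kappa$ and $s_i=ia-1$, and define
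$$\Psi(i,j)=\begin{cases}0,&i=0,\\ s_i+\alpha(i-j+1),&i\ge\max\{j,1\},\\ S(s_i,j-i),&j>i\ge1.\end{cases}$$
Let $C$ be a counter that starts at $0$. When the root advances over $k$ pool blocks and defeats $j$ honest blocks, increase $C$ by $\max\{j-1,0\}+\kappa k$. Then $C=Y_t+\kappa Z(v)$ just after each honest block, and $C\ge Y_t+\kappa Z(v)$ at all times.

Adopting does not increase $C+\Psi$. Neither does overriding, which adds at most $s_{j+1}$ to $C$ and lowers $\Psi$ by at least $s_{j+1}$. Each mining step increases $C+\Psi$ by at most $G$ in expectation, as the following cases show.

- If $i=0$, this follows from $\Psi(1,j)\le\kappa+2\alpha$.
- If $j>i\ge1$, it is the drift bound for $S$.
- If $i\ge\max\{j,1\}$, a pool block adds $a+\alpha$ and an honest block subtracts at least $\alpha$. After waiting, the latter uses $S(s_i,1)\le s_i$ when $i=j$. After matching, it uses $s_j+\Psi(i-j,1)\le s_i+\alpha(i-j)$. The expected change is at most $\alpha(a+\alpha)-\alpha\beta=G$.

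As in the proof of Theorem 1, every single-branch strategy therefore satisfies
$$y\le2\alpha^2+\kappa x.\tag{9}$$

Now use (4) with $\nu=0$ and $\rho=U^*$. The assumptions give $U^*>U_0$ and $c>0$. So $f$ is negative at $(0,0)$ and $(0,2\alpha^2)$, nonpositive at $(\xi,\delta)$, and strictly decreasing in $x$. On the region allowed by Theorem 1, it can vanish only at $(\xi,\delta)$.

That point violates (9), because $\kappa<\beta$. The part of the region that satisfies (9) and $x\le1$ is compact, so $f\le-\varepsilon$ there for some $\varepsilon>0$. Since $N_t\le t$, every single-branch strategy has $U_s\le U^*-\varepsilon$.

For $K=7/8$, the condition $\beta U_0>1/8$ is equivalent to $6\alpha^2-8\alpha+1<0$. This holds for $0.14\le\alpha\le\sqrt2-1$. ∎
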